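\documentclass[a4paper,leqno,10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\U}{\boldsymbol\Upsilon}
\newcommand{\E}{\mathcal E}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\sine}{\mathsf{sine}}
\newcommand{\cyl}{\mathcal F\mathcal C_b^\infty(\mathcal D)}
\newcommand{\diff}{\mathop{}\!\mathrm d}

\theoremstyle{plain}
\newtheorem*{thm*}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{\bf Remark}[section]

\begin{document}

\title[No spectral gap by a twist]{A Twist Proof that the Infinite Dyson Brownian Motion with $\beta=2$ Has No Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{infinite Dyson Brownian motion, spectral gap, Lieb--Schultz--Mattis twist}

\begin{abstract}
We give a short proof of Suzuki's theorem that the Dirichlet forms of the unlabelled infinite Dyson Brownian motion with $\beta=2$ have no spectral gap. It uses only that the $\sine_2$ process is translation invariant, has intensity one, and has two-point function at most one. After a change in one estimate, it applies to the gradient form of every translation-invariant point process on $\R$ with positive finite intensity.
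\end{abstract}

\maketitle

The infinite Dyson Brownian motion, an infinite-particle version of the model in \cite{Dys62}, is given formally by
\begin{equation}\tag{DBM}
\diff X^j_t=\diff B^j_t+\frac\beta2\sum_{k\ne j}\frac{\diff t}{X^j_t-X^k_t},\qquad j\in\N,
\end{equation}
with independent Brownian motions $B^j$. For $\beta=2$, forgetting the labels gives a diffusion that is reversible for the $\sine_2$ point process and is associated with a closed extension of the form~\eqref{e:form} below \cite{Osa12}. This diffusion is ergodic (see \cite{Suz24} and its references), but Suzuki \cite{Suz25} showed that it has no spectral gap.

The proof in \cite{Suz25} takes the linear statistic of $xe^{-x^2/2\sigma^2}$ and bounds its variance from below by integrating Gaussians against the squared sine kernel. The shortest argument known to us is the one indicated in \cite[\S1.3]{Suz26}, which reads the variance off the Fourier transform of the squared kernel. In both, the two terms of the variance cancel to leading order, and the explicit kernel is needed to see what survives. Linear statistics are also unbounded, so an approximation is needed to place them in the domain of the form.

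The proof below needs neither step. It involves no integral of the kernel and no Fourier transform, and its test functions are cylinder functions. The idea is to give each particle a phase that turns once, slowly, across a long interval. The product of these phases has modulus one and a small gradient. Shifting all particles by half the mean spacing nearly reverses its sign, so its mean is nearly $0$ and its variance is nearly $1$.

This product is the \emph{twist} of Lieb, Schultz and Mattis \cite{LSM61}, in the local form due to Affleck and Lieb \cite{AL86}. Comparing it with its translate is the method of Yamanaka, Oshikawa and Affleck \cite{YOA97} and of Tasaki \cite{Tas18} for quantum lattice systems; \cite[Cor.~1a]{Tas18} is the closest antecedent of our argument. A related phase was used for point processes by Aizenman, Goldstein and Lebowitz \cite{AGL01}. What we add is the application to these Dirichlet forms, and an average of sawtooth functions that imitates the twist by a cylinder function.

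\subsection*{List of Notation}
The setting is that of \cite{Suz25}.
\begin{itemize}
\item $\U$ is the space of locally finite point measures on $\R$. Sums and products over $x\in\gamma$, for $\gamma\in\U$, count multiplicities.
\item $\mu$ is the law of $\sine_2$, the determinantal process with kernel $K(x,y)=\frac{\sin\pi(x-y)}{\pi(x-y)}$. Expectation and variance under $\mu$ are written $\Ex$ and $\Var$.
\item $\mathcal D=\mathcal C_c^\infty(\R)$, and $u^*(\gamma)=\sum_{x\in\gamma}u(x)$ is the linear statistic of $u\in\mathcal D$.
\item $\cyl$ consists of the \emph{cylinder functions} $U=\Phi(u_1^*,\dots,u_m^*)$, where $u_k\in\mathcal D$ and $\Phi:\R^m\to\R$ is smooth and bounded together with all its derivatives. The energy of $U$ is
\begin{equation}\label{e:form}
\E(U)=\frac12\,\Ex\sum_{x\in\gamma}\Big|\sum_{k=1}^m\partial_k\Phi(u_1^*,\dots,u_m^*)\,u_k'(x)\Big|^2 .
\end{equation}
\item For complex functions, $\E$ and $\Var$ are the sums of their values on the real and imaginary parts. Thus \eqref{e:form} holds for complex $\Phi$, and $\Var(U)=\Ex|U|^2-|\Ex U|^2$.
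\end{itemize}
A \emph{closed extension} $(\E,\mathcal F)$ is a closed non-negative quadratic form on $L^2(\mu)$ whose domain $\mathcal F$ contains $\cyl$ and which is given there by \eqref{e:form}.

\begin{thm*}[Suzuki \cite{Suz25}]
For the $\sine_2$ process, every closed extension $(\E,\mathcal F)$ of $(\E,\cyl)$ satisfies
\[
\inf_{\substack{U\in\mathcal F\\ \Var(U)>0}}\frac{\E(U)}{\Var(U)}=0 .
\]
\end{thm*}

\section{Proof of the Theorem}\label{s:proof}

We use three immediate consequences of the definition of $\mu$.
\begin{itemize}
\item \textbf{(stationarity)} $\mu$ is invariant under translations.
\item \textbf{(intensity)} The intensity is $K(x,x)=1$, so $\Ex u^*=\int u\diff x$.
\item \textbf{(repulsion)} The two-point function $1-K(x,y)^2$ is at most $1$. Hence, for $0\le u\in\mathcal D$, we have $\Ex[(u^*)^2]\le\int u^2\diff x+(\int u\diff x)^2$, that is, $\Var(u^*)\le\int u^2\diff x$.
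\end{itemize}

\begin{proof}[Proof of the Theorem]
Fix a smooth non-decreasing function $\theta$ with $\theta=0$ on $(-\infty,0]$ and $\theta=2\pi$ on $[1,\infty)$, and put $c=\int(\theta')^2\diff x$. For an integer $n\ge2$, take one slow step and $n^2$ steep steps:
\[
a(x)=\theta(x/n),\qquad b_k(x)=\theta\big(n(x-n-k)\big),\quad 1\le k\le n^2 .
\]
They rise from $0$ to $2\pi$ on the pairwise disjoint intervals $[0,n]$ and $I_k=[n+k,\,n+k+\frac1n]$. Each sawtooth $a-b_k$ belongs to $\mathcal D$, so the real and imaginary parts of
\[
F_n=\frac1{n^2}\sum_{k=1}^{n^2}e^{i(a-b_k)^*}
\]
are cylinder functions. We show that $\Var(F_n)\to1$ and $\E(F_n)\to0$.

\smallskip
\emph{Variance.} Define the twist $G_n(\gamma)=\prod_{x\in\gamma}e^{ia(x)}$. Only the finitely many particles in $[0,n]$ contribute, and $|G_n|=1$. Since $e^{ib_k}=1$ outside $I_k$, we have $e^{i(a-b_k)^*}=G_n$ unless $I_k$ contains a particle. This has probability at most $\Ex\gamma(I_k)=1/n$, so
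\begin{equation}\label{e:close}
\|F_n-G_n\|_{L^2(\mu)}\le 2/\sqrt n .
\end{equation}
Shifting all particles by $\frac12$ multiplies $G_n$ by $e^{iw^*}$, where $w=a(\cdot+\frac12)-a\in\mathcal D$ satisfies
\[
0\le w\le\frac{\|\theta'\|_\infty}{2n},\qquad \Ex w^*=\int w\diff x=\frac12\int a'\diff x=\pi .
\]
By stationarity and the inequality $|1+e^{is}|\le|s-\pi|$,
\begin{equation}\label{e:shift}
2\,|\Ex G_n|=\big|\Ex\big[G_n(1+e^{iw^*})\big]\big|\le\Ex|w^*-\pi|\le\Var(w^*)^{1/2},
\end{equation}
and by repulsion,
\begin{equation}\label{e:small}
\Var(w^*)\le\int w^2\diff x\le\pi\|w\|_\infty\xrightarrow{n\to\infty}0 .
\end{equation}
Thus $\Var(G_n)=1-|\Ex G_n|^2\to1$, and \eqref{e:close} gives $\Var(F_n)\to1$.

\smallskip
\emph{Energy.} For $F_n$, the inner sum in \eqref{e:form} has modulus at most $a'(x)+n^{-2}\sum_kb_k'(x)$. These terms have disjoint supports, so the intensity formula and scaling give
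\begin{equation}\label{e:energy}
2\,\E(F_n)\le\int(a')^2\diff x+\frac1{n^4}\sum_{k=1}^{n^2}\int(b_k')^2\diff x=\frac cn+\frac{n^2\cdot cn}{n^4}=\frac{2c}n .
\end{equation}

\smallskip
Finally, suppose that $\lambda\Var(U)\le\E(U)$ for all $U\in\cyl$. Adding these inequalities for the real and imaginary parts of $F_n$ gives $\lambda\Var(F_n)\le c/n$, and letting $n\to\infty$ gives $\lambda\le0$. The infimum is therefore already zero over $\cyl\subset\mathcal F$.
\end{proof}

\section{Concluding remarks}

\begin{rem}[stationary point processes]\label{r:general}
The closing remark of \cite{Suz25} discusses where to look for a point process on $\R$ of constant intensity whose form has a spectral gap. There is no translation-invariant example:

\smallskip
\emph{Let $\mu$ be any translation-invariant probability measure on $\U$ with intensity in $(0,\infty)$, and define $\E$ by \eqref{e:form}. Then no $\lambda>0$ satisfies $\lambda\Var(U)\le\E(U)$ for all $U\in\cyl$. In particular, no closed extension has a spectral gap.}

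\smallskip
Suppose that such a $\lambda$ exists. A dilation of $\R$ preserves $\cyl$ and multiplies $\E$ by a constant, so we may assume that the intensity is one. Section~\ref{s:proof} used repulsion only in \eqref{e:small}, so it suffices to show again that $\Var(w^*)\to0$. The cylinder functions $U_m=m\sin(w^*/m)$ satisfy $|U_m|\le w^*$ and $\E(U_m)\le\frac12\int(w')^2\diff x$, and they converge pointwise to $w^*$ as $m\to\infty$. Hence $\Ex U_m\to\pi$, and Fatou's lemma gives
\[
\lambda\,\Ex|w^*-\pi|^2\le\liminf_{m\to\infty}\lambda\Var(U_m)\le\frac12\int(w')^2\diff x\le2\int(a')^2\diff x=\frac{2c}n .
\]
With this in place of \eqref{e:small}, Section~\ref{s:proof} yields $\lambda\le0$, a contradiction. (The analogous alternative for quantum lattice systems, that the density either concentrates or itself provides a low-energy state, appears in the remarks after \cite[Cor.~1a]{Tas18}, where it is credited to Watanabe.)

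The statement applies in particular to the $\sine_\beta$ process for every $\beta>0$. The corresponding Dirichlet forms, shown to be irreducible in \cite[Cor.~1.3]{AS26}, therefore have no spectral gap.
\end{rem}

\begin{rem}[linear statistics \& stationarity]
Let $S$ and $S_k$, $k\in\Z$, be independent and uniform on $[0,1]$, and let $\gamma=\sum_k\delta_{k+S+S_k}$ be the cloaked lattice of \cite{KKT20}. It is stationary, with intensity one and two-point function $\min(|x-y|,1)$, so Section~\ref{s:proof} applies to it without change. Yet linear statistics do not detect the absence of a gap. Indeed, for $u\in\mathcal D$ the conditional mean of $u^*$ given $S$ is the constant $\int u\diff x$. The Poincar\'e inequality on each interval $[k+S,k+S+1]$ then gives
\[
\Var(u^*)\le\frac1{\pi^2}\int(u')^2\diff x .
\]
So the mechanism of our proof differs from that of \cite{Suz25,Suz26}.

If we set $S=0$ instead, the intensity is still constant. A cylinder function $U$ is now a smooth function of finitely many $S_k$, and the Poincar\'e inequality on the unit cube gives $\frac{\pi^2}2\Var(U)\le\E(U)$. Thus translation invariance in Remark~\ref{r:general} cannot be weakened to constant intensity.
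\end{rem}

\end{document}
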